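\documentclass[preprint,amsmath,amssymb]{revtex4}
\newcommand{\av}{\langle n\rangle}
\newcommand{\eps}{\epsilon}
\begin{document}

\title{Chains of priority queues fed by bursts of tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A priority queue that receives $n$ tasks per unit time with probability proportional to $n^{-\gamma}$ is known to have a waiting-time exponent $\alpha$ that depends on $\gamma$. Such a queue executes at most one task per unit time, so its output contains no bursts. We ask whether the bursts are still felt when the executed tasks are forwarded, with their priorities, along a chain of identical queues with execution probability $0<\mu<1$. For $\gamma>2$, we determine the steady-state exponent, defined through the cumulative distribution, at every queue after the first, and prove that it is the same at all of them. When the mean input is at least $\mu$, tasks reach these queues as an exact Bernoulli process. Nevertheless, $\alpha=(\gamma^2-3)/(\gamma-1)^2$ for $2<\gamma<3$, which lies strictly between the exponent of the first queue and the universal value $3/2$. In this range we also obtain the exact amplitude, in terms of eigenvalues of Gaussian random matrices. The value $3/2$ is recovered for $\gamma\ge3$. When the mean input is less than $\mu$, we find $\alpha=\min(2\gamma-3,\gamma+1/2)$, with a transition at $\gamma=7/2$ that is absent in a single queue.
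\end{abstract}

\maketitle

\section{Introduction}

The time that people take to answer letters and emails is broadly distributed, and priority queues are a standard explanation of this observation~\cite{Barabasi,Vazquez}. In the model solved by Grinstein and Linsker (GL)~\cite{GL}, which goes back to Cobham~\cite{Cobham}, tasks with independent random priorities arrive one at a time, and the most urgent one is executed with probability $\mu$ per step. If tasks arrive at least as fast as they can be executed, the waiting times of the executed tasks obey $P_{\rm w}(\tau)\sim\tau^{-\alpha}$ with $\alpha=3/2$.

Motivated by email data, Masuda, Kim, and Kahng (MKK)~\cite{MKK} let the number $n$ of tasks arriving in one step have a distribution proportional to $n^{-\gamma}$, with $\gamma>2$ and mean $\av$. They found the following exponents. (i) For $\av<\mu$, $\alpha=\gamma-1$. (ii) For $\av\ge\mu$ and $\gamma<3$, $\alpha=(2\gamma-3)/(\gamma-1)$. (iii) For $\av\ge\mu$ and $\gamma\ge3$, $\alpha=3/2$. Single queues with a continuum of priorities were analyzed further in Refs.~\cite{Walraevens,FS}.

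A task finished by one person often becomes a task for another, as when a document needs several signatures. The MKK model is peculiar in this respect, because its output looks nothing like its input. For $\av\ge\mu$, the departure times form a Bernoulli process of rate $\mu$, and each departing task has a uniformly distributed priority. A second, identical queue fed by this output therefore has the arrival times, the service, and the one-task priority distribution of a critical GL queue. One might expect it to have $\alpha=3/2$, or else to inherit the exponent of the first queue. In this paper, we show that neither happens when $\mu<1$ and $2<\gamma<3$. The bursts survive in the order of the priorities and generate a third exponent, which then persists along the whole chain. We determine the downstream exponent for all $\gamma>2$ and all loads.

Related work concerns different settings. Interacting queues of fixed length show nonuniversal exponents in simulations~\cite{OV,Min}. A single-class ergodic stream tends to a Poisson process along a chain of stable exponential servers~\cite{MoP}, and Martin and Prabhakar~\cite{MaP} constructed the corresponding fixed points for streams with priorities. Heavy tails in two queues in series have been studied for first-in-first-out service when a task has the same service time in both queues~\cite{BD,GTZ}. We know of no earlier result on the downstream waiting-time exponents of priority queues with bursty input.

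We use three ideas from this literature. Low-priority tasks are identified with the service left unused by the others, as in Ref.~\cite{MaP}. A chain that is fed without interruption is described by Brownian last-passage times~\cite{GW}, and hence by random matrices~\cite{Baryshnikov}. A heavy-tailed period during which a queue has zero drift creates a backlog of the order of the square root of its length, as found for a fluid queue in Ref.~\cite{ZBD}.

\section{Model}

In each step $t\in\mathbb Z$, queue 1 receives $n$ tasks with probability $\lambda_n=\lambda n^{-\gamma}/\zeta(\gamma)$ for $n\ge1$, and $\lambda_0=1-\lambda$. The priorities are uniform on $[0,1]$. Queues $1,2,\ldots$ are then updated in this order. With probability $\mu$, a queue has an \emph{opportunity}: it executes its task of highest priority, if it has one, and this task joins the next queue at once with its priority unchanged. All these random choices are independent. We assume throughout that
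\[
\gamma>2,\qquad 0<\lambda\le1,\qquad 0<\mu<1 .
\]

Consider a tagged task of priority $x$, and call the tasks of higher priority \emph{urgent}. Urgent tasks are unaffected by the others. They have a steady state when the spare capacity
\begin{equation}
\eps=\mu-\av(1-x)
\end{equation}
is positive. A \emph{vacancy} of a queue is an opportunity at which it holds no urgent task.

The tagged task arrives at time $t_0=0$ and finds the steady state. Its own burst has size $N^*=n$ with probability $n\lambda_n/\av$, and each of the other $N^*-1$ members is urgent with probability $1-x$. It leaves queue $j$ at the time $t_j$ of the first vacancy of that queue at or after $t_{j-1}$. Its waiting time there is $\tau_j=t_j-t_{j-1}$. We denote the resulting law by $P_\eps$. As in Refs.~\cite{GL,MKK}, we average over the priorities that are executed in the steady state:
\begin{equation}
P=\frac1{\mu-\eps_0}\int_{\eps_0}^{\mu}P_\eps\,d\eps,\qquad \eps_0=\max(\mu-\av,0).
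\end{equation}
The corresponding expectations are $E_\eps$ and $E$.

\medskip\noindent{\bf Theorem 1.} For every fixed $k\ge2$, $P(\tau_k>t)=t^{1-\alpha+o(1)}$ as $t\to\infty$, with $\alpha$ given in the last column of Table~\ref{tab}.

\begin{table}[h]
\caption{Waiting-time exponent $\alpha$. The column for queue 1 is from Ref.~\cite{MKK}.}\label{tab}
\begin{tabular*}{\hsize}{@{\extracolsep{\fill}}lcc}
 & queue 1 & queue $k\ge2$\\
\hline
(i) $\av<\mu$ & $\gamma-1$ & $\min(2\gamma-3,\ \gamma+1/2)$\\
(ii) $\av\ge\mu$, $2<\gamma<3$ & $(2\gamma-3)/(\gamma-1)$ & $(\gamma^2-3)/(\gamma-1)^2$\\
(iii) $\av\ge\mu$, $\gamma\ge3$ & $3/2$ & $3/2$\\
\hline
\end{tabular*}
\end{table}

In case (ii) we obtain the exact asymptotics. Put $a=\gamma-1$ and, for $1<a<2$,
\begin{equation}
\theta=1-\frac1a,\qquad \beta=\frac{2\theta}{a}=2\theta(1-\theta),\qquad
\kappa=\frac{\lambda\,\Gamma(-a)}{\zeta(\gamma)}\left(\frac{\mu}{\av}\right)^{a}.
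\end{equation}
The two entries in row (ii) equal $1+\theta$ and $1+\beta$, and $\theta<\beta<1/2$. For independent standard Brownian motions $b_1,b_2,\ldots$, let
\begin{equation}
L_j=\max_{0=u_0\le u_1\le\cdots\le u_j=1}\ \sum_{i=1}^j\,[b_i(u_i)-b_i(u_{i-1})].
\end{equation}
By Ref.~\cite{Baryshnikov}, $(L_j)_{j\ge1}$ has the joint law of the largest eigenvalues of the upper-left $j\times j$ corners of a matrix from the Gaussian unitary ensemble with diagonal entries of variance one.

\medskip\noindent{\bf Theorem 2.} Let $\av\ge\mu$, $2<\gamma<3$, and $k\ge2$. Then $t^{\beta}P(\tau_k>t)\to C_k\in(0,\infty)$, where
\begin{equation}
C_k=\frac{\kappa^{1/a-\beta}\,[\mu(1-\mu)]^{\theta}\,\Gamma(1-2\theta)}
{\mu\,\theta\,\Gamma(1-\theta)\,\Gamma(1-\beta)}\;E\,(L_k-L_{k-1})^{2\theta}.
\label{Ck}
\end{equation}
For $k=2$, the last factor is $4^{\theta}\Gamma(\theta+1/2)/\sqrt\pi$.
\medskip

The proofs have two ingredients. One is the urgent backlog that the tagged task finds when it leaves queue 1 (Sec.~\ref{sec:Q}). The other is the time needed to remove this backlog (Sec.~\ref{sec:F}). They are combined in Sec.~\ref{sec:W}.

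We fix $k\ge2$ and omit integer parts. The number $\delta>0$ is arbitrarily small. Positive constants $c$ and $C$ may depend on $k$, the model parameters, and auxiliary exponents such as $\delta$, but not on $\eps$. A probability is \emph{negligible} if it decays faster than every power of the large parameter, uniformly in $\eps$.

\section{The downstream queue lengths}\label{sec:Q}

Let $B_t$ be the number of urgent arrivals in step $t$, and $Q_j(t)$ the number of urgent tasks in queue $j$ at the end of that step. Let $S_j(s,t]$ and $D_j(s,t]$ count the opportunities and the urgent departures of queue $j$ in $(s,t]$. The number of vacancies of queue 1 is $U=S_1-D_1$. We also write
\[
X(s,t]=\sum_{s<r\le t}B_r-S_1(s,t],\qquad \hat S_j(s,t]=S_j(s,t]-\mu(t-s),
\]
and $Z_j=Q_2+\cdots+Q_j$, with $Z_1=0$. The walk $X$ has drift $-\eps$ and moves down by at most one per step.

The steady state is given by~\cite{Loynes}
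\[
Q_1(t)=\sup_{s\le t}X(s,t],\qquad Q_j(t)=\sup_{s\le t}\{D_{j-1}(s,t]-S_j(s,t]\}\quad(j\ge2).
\]
Substituting $D_{j-1}(s,t]=D_1(s,t]+Z_{j-1}(s)-Z_{j-1}(t)$ and iterating, we obtain the usual formula for queues in series,
\begin{equation}
Z_j(t)=\sup_{s_1\le\cdots\le s_j=t}\Big\{\hat S_1(s_1,t]-\sum_{i=2}^j\hat S_i(s_{i-1},s_i]-U(s_1,t]\Big\}.
\label{Z}
\end{equation}
It is finite because the vacancies of queue 1 have density $\eps$. Consequently the vacancies of every queue have density $\eps$. For $\av\ge\mu$, letting $\eps\to0$ shows that every opportunity is used. The task that uses it has priority below $x$ with probability $\eps/\mu$, which is linear in $x$. This is the description of the output given in the Introduction.

We measure the fluctuations of the servers by
\[
M(s,t]=\sum_{j=1}^k\ \max_{s\le r\le r'\le t}|\hat S_j(r,r']| .
\]
Hoeffding's maximal inequality gives
\begin{equation}
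P_\eps\big(M(s,s+n]>v\big)\le Ce^{-cv^2/n}.
\label{hoef}
\end{equation}
Let $Z_j^s(t)$ be the supremum in Eq.~\eqref{Z} restricted to $s_1\ge s$. Splitting a sequence $(s_i)$ into $(\min(s_i,s))$ and $(\max(s_i,s))$ yields
\begin{equation}
0\le Z_j(t)-Z_j^s(t)\le Z_j(s).
\label{split}
\end{equation}
Hence, for $s\le t$ and $2\le j\le k$,
\begin{equation}
Z_j(t)\le Z_j(s)+M(s,t],\qquad Q_j(t)\le Q_j(s)+M(s,t],
\label{growth}
\end{equation}
where the second inequality follows in the same way from $D_{j-1}\le S_{j-1}$. Only the first $j$ terms of $M$ are needed here.

Let $-G$ be the time of the last vacancy of queue 1 before time 0. The tagged task leaves queue 1 at the end of an urgent busy period of length $T=G+t_1$. The backlog that it finds is
\begin{equation}
q\equiv Z_k(t_1)\le q^0+M^*,\qquad q^0=Z_k(-G),\quad M^*=M(-G,t_1].
\label{q}
\end{equation}
We first estimate $T$ and
\[
\pi_\eps(n)=P_\eps\big(X(0,r]>-\eps r/2\ \text{for some }r\ge n\big).
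\]

\medskip\noindent{\bf Lemma 1.} (a) If $1<b<2$ and $b\le a$, then $\pi_\eps(n)$ and $P_\eps(T>n)$ are at most $C\eps^{-b}n^{1-b}$.

(b) If $\av<\mu$, both are at most $n^{1-a+o(1)}$, uniformly in $\eps$. Moreover, the event that $X(0,n]>-\eps n/2$ while $B_1,\ldots,B_n\le n^{1-\delta}$ has negligible probability.

\medskip\noindent{\it Proof.} Consider the times $r\in[l,2l]$, where $l=2^in$. For $X(0,r]>-\eps r/2$, the centered walk must exceed $\eps l/2$. Capping the $B_t$ only lowers their mean.

For (a), we may assume $\eps n\ge1$, and we cap at $\eps l$. The cap is exceeded with probability at most $Cl(\eps l)^{-b}$. A capped step has variance at most $C(\eps l)^{2-b}$, so Kolmogorov's inequality gives the same bound for the capped walk.

For (b), we cap at $l^{1-\delta}$, which is exceeded with probability at most $Cl^{1-a+a\delta}$. A capped step has variance at most $Cl^{1-\delta}$, and Bernstein's maximal inequality gives the bound $e^{-cl^\delta}$ for the capped walk. This proves the last assertion, and summing over $i$ proves both bounds on $\pi_\eps$.

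Since $X(-G,-1]\ge0$, we have $P_\eps(G>n)\le\pi_\eps(n)$. If $t_1>n$, then $X(-G,n]\ge0$. Thus either $B_0\ge\eps n/2$, or the walk read backward from time $n$ with step 0 omitted realizes the event defining $\pi_\eps(n)$. The tail of $N^*$ is of order $n^{1-a}$, so $P_\eps(T>2n)\le2\pi_\eps(n)+C(\eps n)^{1-a}$. \hfill$\square$

\medskip\noindent{\bf Lemma 2.} For $h\ge1$, $b$ as in Lemma 1, and $0<\chi<2b-2$,
\begin{equation}
P_\eps(q^0>h)\le C\eps^{-1}h^{-1+\delta},\qquad
E_\eps(M^*+1)^\chi\le C\eps^{-\chi b/(2b-2)}.
\label{qbounds}
\end{equation}
If $\av<\mu$, then $P_\eps(q>h)\le h^{2-2a+o(1)}$, uniformly in $\eps$.

\medskip\noindent{\it Proof.} Put $n=\eps^{-b/(b-1)}$ and note that $M^*\le M(-T,T]$. We distinguish whether or not $T>u^{2-\delta}n$. Lemma 1(a) and Eq.~\eqref{hoef} give
\[
P_\eps(M^*>u\sqrt n)\le Cu^{-(2-\delta)(b-1)}+Ce^{-cu^\delta}\qquad(u\ge1),
\]
which proves the moment bound. For $\av<\mu$, the same argument with Lemma 1(b) gives $P_\eps(M^*>h)\le h^{2-2a+o(1)}$.

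The event $G=i$ consists of a vacancy at time $-i$ and an independent event concerning later steps. Thus $q^0$ is distributed as $Z_k(0)$ in the steady state without a tagged task, conditioned on a vacancy of queue 1 at time 0. The conditioning event has probability $\eps$. Given it, the gaps between the earlier vacancies each have mean $1/\eps$.

Fix $\eta\in(1/2,1)$ and put $n_0=h^{1/\eta}$. By Eq.~\eqref{hoef}, $M(-n,0]\le\max(n,n_0)^\eta$ for all $n$, except on an event whose unconditional probability is negligible. Outside this event, Eq.~\eqref{Z} shows that $Z_k(0)>h$ requires
\begin{equation}
U(-n,0]<n^\eta\quad\text{for some }n>n_0 .
\label{few}
\end{equation}
If this occurs with $n\in[l,2l]$, the last $\lceil(2l)^\eta\rceil$ gaps have total length at least $l$. By Markov's inequality, the conditional probability is at most $Cl^{\eta-1}/\eps$. Summing over $l=2^in_0$ and taking $\eta$ close to $1/2$ proves the first bound in Eq.~\eqref{qbounds}.

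For $\av<\mu$, we use instead
\[
U(-n,0]\ge-Q_1(-n)-X(-n,0]=-\sup_{r\ge n}X(-r,0].
\]
For large $h$, the event~\eqref{few} therefore has conditional probability at most $\pi_\eps(n_0)/\eps_0$. Lemma 1(b) and Eq.~\eqref{q} complete the proof. \hfill$\square$

\section{First passage through the chain}\label{sec:F}

We now count time from $t_1$. Put $R_j=t_j-t_1$, $R=R_k$, $U(n)=U(t_1,t_1+n]$, and $M(n)=M(t_1,t_1+n]$. Since $Q_1(t_1)=0$, we have $U(n)=-\min_{0\le r\le n}X(t_1,t_1+r]$. Under $P_\eps$, the processes $U(n)$ and $M(n)$ are independent of the history up to $t_1$.

All servers have the same mean speed, so the downstream backlog decreases systematically only through vacancies of queue 1. The next lemma makes this precise.

\medskip\noindent{\bf Lemma 3.} For $1\le j\le k$,
\begin{align}
U(n)&\le Z_j(t_1)+k[M(n)+1]\qquad(0\le n\le R_j),\label{up}\\
U(R_j)&\ge Z_j(t_1)-kM(R_j).\label{low}
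\end{align}

\noindent{\it Proof.} Conservation of urgent tasks gives
\begin{equation}
U(t_1,t]=Z_j(t_1)-Z_j(t)+S_1(t_1,t]-D_j(t_1,t].
\label{cons}
\end{equation}
Let $j\ge2$ and $t_1\le t\le t_j$. Let $r$ be the last vacancy of queue $j$ in $(t_1,\min(t,t_{j-1})]$, or $r=t_1$ if there is none. Either $Q_j(r)=0$ or $r=t_1$, and the only possible vacancy of queue $j$ in $(r,t]$ is $t_j$. Hence
\[
D_j(t_1,t]\ge D_{j-1}(t_1,r]+S_j(r,t]-1 .
\]
Because $r\le t_{j-1}$, we can iterate this inequality down to queue 1, where the interval is empty. We obtain $D_j(t_1,t]\ge\mu(t-t_1)-M(t_1,t]-k$, and Eq.~\eqref{up} follows.

For $2\le i\le j$, we have $Q_i(t_i)=0$, so $Q_i(t_j)\le M(R_j)$ by Eq.~\eqref{growth}. Inserting this and $D_j\le S_j$ into Eq.~\eqref{cons} gives Eq.~\eqref{low}. \hfill$\square$
\medskip

The time $H(h)=\min\{n:U(n)\ge h\}$ is a sum of $\lceil h\rceil$ independent first-passage times of $X$ to $-1$, each of mean $1/\eps$. Markov's inequality gives
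\begin{equation}
P_\eps\big(U(n)\le h\big)\le\frac{h+1}{\eps n}.
\label{markov}
\end{equation}
The self-consistent equation of MKK for the first-passage generating function can be written as
\begin{equation}
E_\eps e^{-pH(1)}=e^{-\Phi_\eps(p)},\qquad \psi_\eps(\Phi_\eps(p))=p,
\label{Phi}
\end{equation}
where, with $\Lambda(z)=\sum_n\lambda_nz^n$,
\[
\psi_\eps(u)=\ln E_\eps e^{-uX(0,1]}=\ln(1-\mu+\mu e^u)+\ln\Lambda\big(x+(1-x)e^{-u}\big).
\]
In case (ii), the expansion $\sum_{n\ge1}n^{-\gamma}e^{-nv}=\zeta(\gamma)-\zeta(a)v+\Gamma(-a)v^a+O(v^2)$ yields
\begin{equation}
\psi_\eps(u)=\eps u+\kappa(1-\eps/\mu)^au^a+O(|u|^2)\qquad(u\to0,\ {\rm Re}\,u\ge0),
\label{psi}
\end{equation}
uniformly in $\eps$. In particular, $\Phi_0(p)\le Cp^{1/a}$ for $p\le1$. The time $H(h)$ decreases stochastically with $\eps$, and $P_\eps(H>n)\le CE_\eps(1-e^{-H/n})$. In case (ii) we therefore also have
\begin{equation}
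P_\eps\big(U(n)\le h\big)\le C(h+1)\,n^{-1/a}.
\label{stable}
\end{equation}

Even if queue 1 has no vacancies, the fluctuations of the servers can release the tagged task.

\medskip\noindent{\bf Lemma 4.} Let $s\ge t_1$ be a finite stopping time and $z=Z_k(s)$. Given the history up to $s$, the probability that $t_k>s+n$ is at most $C(z+1)n^{-1/2}\ln^{k-2}(n+2)$ for $n\ge1$.

\medskip\noindent{\it Proof.} All probabilities in this proof are conditional. Put $\rho_j=\max(t_j-s,0)$, so that $\rho_1=0$. Suppose that $\rho_j-\rho_{j-1}>n$. Then the symmetric walk $S_j-S_{j-1}$, started at time $s+\rho_{j-1}$, stays for $n$ steps at or below $Q_j(s+\rho_{j-1})\le z+M(s,s+\rho_{j-1}]$. The reflection principle gives
\[
P_\eps(\rho_j>2n)\le P_\eps(\rho_{j-1}>n)+\frac{C}{\sqrt n}\Big\{z+1+E_\eps M\big(s,s+\min(\rho_{j-1},n)\big]\Big\}.
\]
By the Burkholder--Davis--Gundy inequality, the last expectation is at most
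\[
CE_\eps\sqrt{\min(\rho_{j-1},n)}\le C\sum_{r=0}^{n-1}(r+1)^{-1/2}P_\eps(\rho_{j-1}>r).
\]
Induction on $j$ proves the claim, each $j\ge3$ contributing one logarithm. \hfill$\square$

\section{The downstream waiting-time distribution}\label{sec:W}

\noindent{\sf Case (i): $\av<\mu$.} We must show that $P(\tau_k>t)=t^{-\nu^*+o(1)}$, where $\nu^*=\min(2a-2,\,a+1/2)$.

\medskip\noindent{\it Upper bound.} Outside a negligible event, $M(s)\le t^\delta\sqrt s$ for all $1\le s\le t$. Suppose also that $q\le\eps_0t/4$ and $R>2t$. For large $t$, Eq.~\eqref{up} gives $U(t)<\eps t/2$, so $X(t_1,t_1+t]>-\eps t/2$. By Lemma 1(b), outside another negligible event, $B_{t_1+s}>t^{1-\delta}$ for some $1\le s\le t$.

For fixed $s$ and $\eps$, such a burst has probability at most $Ct^{-a+a\delta}$ and is independent of $q$ and of the event $R\ge s$. We apply Lemma 4 at time $t_1+s$, when the backlog is at most $q+t^\delta\sqrt s$. Summing over $s$ and using Lemma 2, we obtain
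\begin{equation}
P(R>2t)\le t^{2-2a+o(1)}+t^{-a-1/2+o(1)}\sum_{s=1}^tE\big[\mathbf 1_{\{R\ge s\}}\min(q+\sqrt s,\sqrt t)\big].
\label{boot}
\end{equation}
Put $V=\max(R,q,1)$ and $\nu=\liminf_{t\to\infty}[-\ln P(V>t)/\ln t]\ge0$, and suppose that $\nu<\nu^*$. Splitting the values of $V$ into dyadic ranges, we bound the sum in Eq.~\eqref{boot} by
\[
2E\big[\min(V,t)\min(V,\sqrt t)\big]\le t^{o(1)}\max\big(1,\,t^{1-\nu/2},\,t^{3/2-\nu}\big).
\]
Equation~\eqref{boot} and Lemma 2 then imply
\[
\nu\ge\min\big(2a-2,\ a+\tfrac12,\ a-\tfrac12+\tfrac\nu2,\ a-1+\nu\big).
\]
All four numbers exceed $\nu$ when $\nu<\nu^*$, a contradiction. Since $\tau_k\le V$, the upper bound follows.

For the lower bounds we restrict to $x\le1/2$. We denote by $M'$ the sum of the first $k-1$ terms of $M$.

\medskip\noindent{\it Lower bound from the task's own burst.} With probability at least $ct^{2-2a}$, we have $t^2\le B_0\le2t^2$. Then $t_1\ge t^2$, and $t_1/t^2$ is conditionally tight by Eq.~\eqref{markov}. Thus, for a large constant $K$, $M'(0,t_1]\le Kt$ with conditional probability at least $1/2$. On this event, Eq.~\eqref{growth} gives
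\[
D_{k-1}(0,t_1]=S_1(0,t_1]-1+Z_{k-1}(0)-Z_{k-1}(t_1)\ge\mu t_1-2Kt-1 .
\]
So far we have not used $S_k$. By the central limit theorem, $S_k(0,t_1]\le\mu t_1-(2K+3)t$ with conditional probability at least $c$, and then $Q_k(t_1)\ge2t$. By Lemma 2, $P(q>t^{3/2})=o(t^{2-2a})$. Hence
\[
P\big(Q_k(t_1)\ge2t,\ q\le t^{3/2}\big)\ge ct^{2-2a}.
\]
Given this event, Eqs.~\eqref{hoef}, \eqref{up}, and \eqref{markov} show that $R\le t^{7/4}$ and $k[M(R)+1]<t/2$ with probability tending to one. Lemma 3 then gives
\[
\tau_k\ge U(R_k)-U(R_{k-1})>Q_k(t_1)-t\ge t .
\]
Thus $P(\tau_k>t)\ge ct^{2-2a}$.

\medskip\noindent{\it Lower bound from a later burst.} Choose a constant $z_0$ with $P_\eps(q>z_0)\le(1-\mu)/2$. With probability at least $(1-\mu)/2$, we have $q\le z_0$ and queue 2 has no opportunity in step $t_1$. We condition on this event and, for the rest of this argument, move the origin of time to $t_1$. With probability at least $ct^{-a}$, $B_1>kt$. Then $D_1=S_1$ throughout $(0,kt]$. It remains to find an event for the servers, of probability at least $ct^{-1/2}$, on which $\tau_k>t$.

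Let $\omega$ be the first time at which $S_2-S_1$ reaches $1$. If $\omega>t$, then $t_2>t$. The probability of this event is of order $t^{-1/2}$, which settles $k=2$.

Let $k\ge3$. Doob's inequality gives $E\,M'(0,\min(\omega,t)]^2\le CE\min(\omega,t)\le C\sqrt t$. For a large constant $K_1$, we therefore have
\[
P\big(\omega>t,\ M'(0,t]\le K_1\sqrt t\big)\ge ct^{-1/2}.
\]
For $j=2,\ldots,k$, we require $M'((j-1)t,jt]\le(K_j-K_{j-1})\sqrt t$. For $j\le k-1$, we also require
\[
(S_j-S_{j-1})((j-1)t,jt]>z_0+K_{j-1}\sqrt t .
\]
If the constants $K_j$ are chosen successively large enough, the central limit theorem and Eq.~\eqref{hoef} show that each interval costs only a constant factor in probability. By Eq.~\eqref{growth}, the second requirement forces a vacancy of queue $j$ in $((j-1)t,jt]$. By induction, $t<t_2\le t_{k-1}\le(k-1)t$.

Equation~\eqref{growth} also gives $D_{k-1}(0,s]\ge\mu s-2K_k\sqrt t$ for $s\le kt$. By Donsker's theorem, the independent event that $S_k(0,s]<\mu s-2K_k\sqrt t$ for all $s\in[t,kt]$ has probability at least $c$. On it, $Q_k>0$ throughout $[t,kt]$, so $\tau_k>t$. Thus $P(\tau_k>t)\ge ct^{-a-1/2}$, and Theorem 1 holds in case (i).

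\bigskip\noindent{\sf Case (ii): $\av\ge\mu$ and $2<\gamma<3$.} We first find the limit law of $\tau_k$ as $\eps\to0$ and then integrate over $\eps$. The scales of the busy period, the backlog, and the downstream waiting time are, respectively,
\begin{equation}
n_\eps=(\kappa^{1/a}/\eps)^{1/\theta},\qquad h_\eps=\sqrt{\mu(1-\mu)n_\eps},\qquad
w_\eps=h_\eps^a/\kappa=(A/\eps)^{1/\beta},
\label{scales}
\end{equation}
where $A=\kappa^{1/a-\beta}[\mu(1-\mu)]^\theta$.

\medskip\noindent{\it The backlog.} We have $\eps n_\eps=(\kappa n_\eps)^{1/a}$, so Eq.~\eqref{psi} gives
\begin{equation}
n_\eps\,\psi_\eps\big(v/(\eps n_\eps)\big)\to v+v^a .
\label{levy}
\end{equation}
Rescale time by $n_\eps$ and space by $\eps n_\eps$. By Skorokhod's functional limit theorem for random walks, the two-sided walk $X$ converges to a L\'evy process $Y$ with no negative jumps and $Ee^{-vY(1)}=e^{v+v^a}$. The modified step 0 does not affect the limit, because $B_0\le N^*$. Jointly, the processes $-\hat S_j/h_\eps$ converge to independent Brownian motions. These are independent of $Y$: since $h_\eps=o(\eps n_\eps)$, the fluctuations of $S_1$ do not contribute to $Y$.

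The time $-G$ is the first at which the walk attains its minimum over negative times, and $t_1$ is the first at which it goes below that minimum. Almost surely, the infimum of $Y$ on $(-\infty,0]$ has a unique location $-g$. Its value is independent of the forward path, so it is almost surely a continuity point of the forward first-passage times. Let $d$ be the passage time below it. Lemma 1(a) with $b=a$ shows that $T/n_\eps$ is tight. The continuous mapping theorem therefore gives $(G,t_1)/n_\eps\Rightarrow(g,d)$, jointly with the Brownian motions. Put $\mathcal T=g+d$.

By Eq.~\eqref{split}, $Z_j(t_1)$ differs from $Z_j^{-G}(t_1)$ by at most $q^0$. Since $h_\eps\propto\eps^{-1/(2\theta)}$ and $2\theta<1$, Eq.~\eqref{qbounds} shows that $q^0/h_\eps\to0$ in probability. In the expression for $Z_j^{-G}(t_1)$, the term $U(s_1,t_1]$ is at most one. The remainder is a continuous functional of the two endpoints and the processes $\hat S_i$. Brownian scaling gives
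\begin{equation}
\big(Z_j(t_1)/h_\eps\big)_{j\le k}\Rightarrow\big(\sqrt{\mathcal T}\,(L_j-L_1)\big)_{j\le k},
\label{Zlim}
\end{equation}
with $\mathcal T$ independent of $(L_j)$.

\medskip\noindent{\it Removal of the backlog.} The ratio $\eps w_\eps/h_\eps$ is proportional to $n_\eps^{(a-1)/2-\theta}$ and tends to zero, because $a<2$. Equation~\eqref{psi} thus gives $w_\eps\psi_\eps(v/h_\eps)\to v^a$, and so $h_\eps\Phi_\eps(p/w_\eps)\to p^{1/a}$. It follows that $H(vh_\eps)/w_\eps$ converges to the stable subordinator $\xi(v)$ with $Ee^{-p\xi(v)}=\exp(-vp^{1/a})$. This subordinator is independent of the limit in Eq.~\eqref{Zlim}.

For fixed $K$, $M(Kw_\eps)/h_\eps\to0$ in probability, because $\sqrt{w_\eps}=o(h_\eps)$. Equations~\eqref{up}, \eqref{stable}, and \eqref{Zlim} then show that $R/w_\eps$ is tight. By Lemma 3, $[U(R_j)-Z_j(t_1)]/h_\eps\to0$ in probability. For every $\delta>0$, with probability tending to one, we therefore have
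\[
H\big(Z_j(t_1)-\delta h_\eps\big)\le R_j\le H\big(Z_j(t_1)+\delta h_\eps\big),
\]
where $H=0$ for negative arguments. The subordinator has no jumps at fixed times, so $R_j/w_\eps\Rightarrow\xi(\sqrt{\mathcal T}(L_j-L_1))$ jointly in $j$. Taking a difference and using the scaling of $\xi$, we obtain
\begin{equation}
\frac{\tau_k}{w_\eps}\Rightarrow W=\big[\sqrt{\mathcal T}\,(L_k-L_{k-1})\big]^a\,\xi(1),
\label{W}
\end{equation}
where $\mathcal T$, $L_k-L_{k-1}$, and $\xi(1)$ are independent.

\medskip\noindent{\it Average over the priority.} Put $\eps=yt^{-\beta}$, so that $t/w_\eps=(y/A)^{1/\beta}$. For fixed $K$, bounded convergence gives
\begin{equation}
t^\beta\int_0^{Kt^{-\beta}}P_\eps(\tau_k>t)\,d\eps\to\int_0^KP(AW^\beta>y)\,dy .
\label{main}
\end{equation}
It remains to control larger $\eps$. By Eqs.~\eqref{hoef}, \eqref{q}, and \eqref{up}, outside a negligible event, $\tau_k>t$ implies at least one of
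\begin{equation}
U(t)\le3t^{1/2+\delta},\qquad U(t)\le3q^0,\qquad U(t)\le3M^* .
\label{three}
\end{equation}
Recall that $U(t)$ is independent of $(q^0,M^*)$ under $P_\eps$.

By Eq.~\eqref{markov}, the first event has $P$-probability at most
\begin{equation}
\frac1\mu\int_0^\mu\min\big(1,\,Ct^{-1/2+\delta}/\eps\big)\,d\eps=O(t^{-1/2+2\delta}).
\label{first}
\end{equation}
Averaging Eq.~\eqref{qbounds} in the same way gives $P(q^0>h)=O(h^{-1+2\delta})$. By Eq.~\eqref{stable}, the second event has $P$-probability at most
\[
E\min\big(1,\,C(q^0+1)t^{-1/a}\big)=O(t^{-(1-2\delta)/a}).
\]
Both bounds are $o(t^{-\beta})$ for small $\delta$, because $\beta<1/2<1/a$.

For the third event, choose $\chi$ with $2\theta<\chi<\min(1,2a-2)$. We use Eq.~\eqref{stable}, the inequality $\min(1,z)\le z^\chi$, and Eq.~\eqref{qbounds} with $b=a$ to get
\[
P_\eps\big(U(t)\le3M^*\big)\le Ct^{-\chi/a}\eps^{-\chi/(2\theta)}=Cy^{-\chi/(2\theta)}.
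\]
This is integrable at $y=\infty$. We may therefore let $K\to\infty$ in Eq.~\eqref{main} and conclude that
\[
t^\beta P(\tau_k>t)\to\frac A\mu\,E\mathcal T^\theta\;E(L_k-L_{k-1})^{2\theta}\;E\xi(1)^\beta .
\]
The moments of the positive stable law give $E\xi(1)^\beta=\Gamma(1-2\theta)/\Gamma(1-\beta)$. In the Appendix we show that $E\mathcal T^\theta=1/[\theta\,\Gamma(1-\theta)]$. This proves Eq.~\eqref{Ck}.

The constant is positive because $L_k\ge\max(L_{k-1},b_k(1))$, where $b_k(1)$ is unbounded and independent of $L_{k-1}$. By the reflection principle, $L_2-L_1$ has the law of $\sqrt2\,|b_1(1)|$, which gives the stated value for $k=2$. Theorem 2 and case (ii) of Theorem 1 follow.

\bigskip\noindent{\sf Case (iii): $\av\ge\mu$ and $\gamma\ge3$.} Equations~\eqref{three} and \eqref{first} remain valid. The range $\eps<t^{-1/2}$ contributes $O(t^{-1/2})$ to $P(\tau_k>t)$. For larger $\eps$, we use Eq.~\eqref{markov} and Eq.~\eqref{qbounds} with $\chi=1$ and $b$ close to 2. The second and third events in Eq.~\eqref{three} have $P_\eps$-probabilities at most $C\eps^{-1}(\eps t)^{-1+\delta}$ and $C\eps^{-2-\delta}t^{-1}$. Integration over $\eps$ yields
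\begin{equation}
P(\tau_k>t)\le t^{-1/2+o(1)}.
\label{half}
\end{equation}

For the lower bound, fix $\eps>0$ and consider the steady state without a tagged task. Count the urgent tasks that enter queue $k$ during $(0,n]$ and are still there at time $n$. Tasks with $\tau_k>s$ enter queue $k$ at rate $\mu P(\tau_k>s)$, so the mean count is at most $\mu\sum_{s=0}^{n-1}P(\tau_k>s)$. The count is at least the positive part of $D_{k-1}(0,n]-S_k(0,n]$, and the nonnegative difference $S_{k-1}(0,n]-D_{k-1}(0,n]$ has mean $\eps n$. Letting $\eps\to0$, we obtain
\[
\mu\sum_{s=0}^{n-1}P(\tau_k>s)\ge E\max\big(S_{k-1}(0,n]-S_k(0,n],\,0\big)\ge c\sqrt n .
\]
Take $n=t^{1+\delta}$. By Eq.~\eqref{half}, the terms with $s<t$ sum to $o(\sqrt n)$. The remaining terms sum to at most $nP(\tau_k>t)$. Hence $P(\tau_k>t)\ge ct^{-(1+\delta)/2}$ for large $t$, which completes the proof of Theorem 1.

\section{Discussion and Summary}

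A priority queue removes the bursts from a stream of tasks, but it does not remove their effect on later queues. In case (ii), this effect is carried entirely by the priorities. If they were redrawn independently at each transfer, every downstream queue would be a critical GL queue, with $\alpha=3/2$. With the priorities retained, $\gamma=5/2$ gives $\alpha=4/3$ at the first queue and $\alpha=13/9$ at all the others.

The scales in Eq.~\eqref{scales} explain the new value. A task that leaves queue 1 after a busy period of length $T$ finds about $T^{1/2}$ urgent tasks in each later queue. Queue 1 supplies about $\tau^{1/a}$ vacancies in time $\tau$, so removing this backlog takes a time of order $T^{a/2}$. The tail exponent $\theta$ of $T$ is thereby converted into $2\theta(1-\theta)$. The conversion is not repeated along the chain, because all the downstream queues are relieved by the vacancies of queue 1.

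Distance along the chain reduces only the amplitude. We have $\sum_{j=2}^kE(L_j-L_{j-1})=EL_k=O(\sqrt k)$, so by Jensen's inequality the average of $C_2,\ldots,C_k$ is $O(k^{-\theta})$. This is consistent with the convergence to a fixed point along a long chain~\cite{MoP,MaP}, while showing that the exponent $3/2$ is not reached at any finite distance.

In case (i), two mechanisms compete. A task can arrive in a burst of size $\tau^2$, which builds a downstream backlog of size $\tau$. It can also be overtaken by a later burst of size $\tau$, during which the fluctuations of the servers fail to release it. The first mechanism sets the exponent for $\gamma<7/2$, and the second for $\gamma>7/2$.

Our results concern the cumulative distribution at fixed $k$. We have not proved pointwise asymptotics for $P(\tau_k=t)$, and in cases (i) and (iii) we have not excluded subpolynomial corrections. The proofs rely on equal execution probabilities with $\mu<1$; for $\mu=1$, no task waits after queue 1. The crossover caused by slightly unequal execution probabilities remains to be determined.

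\appendix
\section*{A moment of the limiting busy period}

The limit $(g,d)$ in case (ii) does not depend on step 0, so we may compute its law in the steady state without a tagged task. The vacancies of queue 1 then form a stationary renewal process, and
\[
P_\eps(G=i,\ t_1=j)=\eps\,P_\eps\big(H(1)=i+j\big)\qquad(i\ge1,\ j\ge0).
\]
Given $T$, the variable $G$ is uniform on $\{1,\ldots,T\}$. Thus $g$ has the law of $\mathcal T$ times an independent uniform variable on $[0,1]$, and $E\mathcal T^\theta=(1+\theta)Eg^\theta$. The same formula and Eq.~\eqref{Phi} give
\[
E_\eps e^{-pG}=\eps\,\frac{1-e^{-\Phi_\eps(p)}}{e^p-1}.
\]
By Eq.~\eqref{levy}, $\eps n_\eps\Phi_\eps(p/n_\eps)$ converges to the positive root $\varphi$ of $\varphi+\varphi^a=p$. Hence $Ee^{-pg}=\varphi/p=1-\varphi^a/p$, and
\[
Eg^\theta=\frac{\theta}{\Gamma(1-\theta)}\int_0^\infty\frac{\varphi^a}{p^{2+\theta}}\,dp
=\frac{\theta}{(1+\theta)\Gamma(1-\theta)}\int_0^\infty\frac{a\varphi^{a-1}\,d\varphi}{(\varphi+\varphi^a)^{1+\theta}} .
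\]
The boundary terms in the integration by parts vanish because $0<\theta<a-1$. With $z=\varphi^{a-1}$, the last integral becomes
\[
\frac1\theta\int_0^\infty z^{\theta-1}(1+z)^{-1-\theta}\,dz=\frac1{\theta^2}.
\]
Therefore $E\mathcal T^\theta=1/[\theta\,\Gamma(1-\theta)]$.

\end{document}
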